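# Beating FLIX Is Cheaper Than Solving It

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLIX personalizes federated learning by giving weight $\alpha$ to a shared model and weight $1-\alpha$ to each client's local optimum. This shrinks the variance of the deployed models by the factor $(1-\alpha)^2$, at some cost in loss. We ask how much communication is needed to *dominate* FLIX, that is, to find models whose variance and loss are both at most those of the exact FLIX solution. For smooth, strongly convex losses with condition number $\kappa$, the answer is $\Theta(1+\sqrt{\alpha\kappa}+\sqrt\kappa\log\frac1{1-\alpha})$ rounds in high dimension, with no accuracy parameter. Solving FLIX to relative accuracy $\epsilon$ takes $\Omega(\sqrt\kappa\log\frac1\epsilon)$ rounds, however small $\alpha$ is. Both lower bounds are for span protocols. For non-quadratic losses our method meets the requested $\alpha$ up to a tolerance, which costs only logarithmically many scalar messages. We also find the exact worst-case ratio between the loss of FLIX and the best loss at the same variance.

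## 1 INTRODUCTION

In personalized federated learning, $n$ clients with losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ seek models that fit their own data and stay close to one another. Gasanov, Khaled, Horváth and Richtárik (2022) proposed an explicit way to strike this balance. Each client computes $x_i=\arg\min f_i$, and together they solve

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i\big(\alpha x+(1-\alpha)x_i\big).\tag{FLIX}$$

Client $i$ deploys $T_i=\alpha x_*+(1-\alpha)x_i$, where $x_*$ is the solution. The variance of these models is exactly $(1-\alpha)^2$ times that of the $x_i$. This is the sense in which FLIX controls dissimilarity as local methods do.

A user who chooses FLIX for this reason cares about two numbers, the loss and the variance. Any models that are as good on both would serve equally well. We therefore ask:

> *How many communication rounds does it take to do at least as well, in both loss and variance, as FLIX does with unlimited communication?*

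It is not obvious that a finite number suffices. FLIX can be Pareto optimal or arbitrarily close to it, which leaves no room for optimization error.

### 1.1 Key results

Define

$$\mathcal K(\alpha,\kappa)=\sqrt{\alpha\kappa}+\sqrt\kappa\,\ln\frac1{1-\alpha}.$$

- **The exact price of explicit mixing.** At equal variance, the excess loss of FLIX can exceed the optimum by a factor of about $\kappa\left(\frac{1-\alpha}{2-\alpha}\right)^2$ for large $\kappa$. Theorem 1 gives the sharp constant for all $\alpha$ and $\kappa$.
- **Domination in finitely many rounds.** A local method dominates the exact FLIX solution after $O(1+\mathcal K)$ rounds. It also closes at least half of the gap between FLIX and the Pareto frontier (Theorem 2).
- **Optimality.** Every span protocol needs $\mathcal K/54-2$ rounds (Theorem 3).
- **A separation.** For $\alpha\le1/\kappa$, a constant number of rounds dominates FLIX. Solving FLIX to within one percent still takes $\Omega(\sqrt\kappa)$ rounds (Proposition 1).

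### 1.2 Related work

The best rate we know for FLIX is $O(\sqrt\kappa\log\frac1\epsilon)$ rounds, attained by accelerated gradient descent and by Scafflix (Yi et al., 2023). The weight $\alpha$ enters these bounds only through the initial error inside the logarithm.

Hanzely and Richtárik (2020) penalize the variance with a weight $\lambda$. Hanzely et al. (2020) show that, for $L$-smooth and $\mu$-strongly convex losses and $\lambda\ge\mu$, this problem has round complexity $\Theta(\sqrt{\min\{L,\lambda\}/\mu}\,\log\frac1\epsilon)$. Sadiev et al. (2021) treat networks, and Yu et al. (2025) add statistical guarantees.

The result of Hanzely et al. is the closest to ours. The weight that matches the variance of FLIX satisfies $\lambda\le\alpha L/(1-\alpha)$, so the scale $\sqrt{\alpha\kappa}$ is implicit in their bound. However, that weight is unknown, and domination would require $\epsilon$ to be smaller than a gap that can vanish. We remove both the factor $\log\frac1\epsilon$ and the need to know $\lambda$. Charles and Konečný (2021) and Wang (2026) study a different trade-off, between the bias and the conditioning of local updates.

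Our algorithm uses several known tools:

- FedProx steps (Li et al., 2020);
- inner approximation of a constraint by a ball (Auslender et al., 2010);
- acceleration with additive errors (Devolder et al., 2014);
- a geometric continuation schedule (Allen-Zhu and Hazan, 2016).

Our hard instances reweight the two-client chain of Arjevani and Shamir (2015), which derives from Nesterov's (2018).

## 2 THE DOMINATION PROBLEM

Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with known constants and $\kappa=L/\mu>1$. We take $\alpha\in(0,1)$ and write $s=1-\alpha$.

Tuples $y=(y_1,\dots,y_n)$ carry the inner product $\langle y,y'\rangle=\frac1n\sum_i\langle y_i,y_i'\rangle$. We identify $z\in\mathbb R^d$ with $(z,\dots,z)$. Let $\bar y$ be the mean of $y$ and let $Py=y-\bar y$. The variance of $y$ is $\|Py\|^2$, and its excess loss is

$$F(y)=\frac1n\sum_{i=1}^n\big(f_i(y_i)-f_i(x_i)\big).$$

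Put $\mathbf x=(x_1,\dots,x_n)$ and $r=P\mathbf x$. The case $r=0$ is trivial. Otherwise, replacing $f_i$ by $f_i(\|r\|\,\cdot)/\|r\|^2$, we assume $\|r\|=1$.

The tuples $\alpha x+s\mathbf x$ are exactly those with $Py=sr$. Define

$$\Phi(\alpha)=\min\{F(y):Py=sr\},\qquad \Psi(\alpha)=\min\{F(y):\|Py\|\le s\}.$$

The first minimum is attained at the FLIX solution $T=(T_1,\dots,T_n)$. The second describes the Pareto frontier. By Lagrange duality it is attained by the Hanzely–Richtárik solution for some $\lambda$.

We say that $y$ **dominates FLIX at level $\alpha$** if $\|Py\|\le s$ and $F(y)\le\Phi(\alpha)$.

In a *round*, each client sends $O(d)$ real numbers to the server and receives $O(d)$ back. A *scalar exchange* is the same with $O(1)$ numbers. Local problems are solved exactly and at no cost, as in the definition of the $x_i$. All proofs are in the appendix.

### 2.1 Motivation 1: FLIX can be far from the frontier

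**Theorem 1.** *Let $\chi=\frac{\kappa+1}{2\sqrt\kappa}$ and*

$$C=\left(\frac{s\chi+\sqrt{1+s^2(\chi^2-1)}}{1+s}\right)^2 .$$

*Then $\Phi(\alpha)\le C\,\Psi(\alpha)$. For every $\alpha$ and $\kappa$, equality holds for some pair of quadratic losses on $\mathbb R^2$ with a common Hessian.*

As $\alpha\to0$, the constant tends to the Kantorovich constant $(\kappa+1)^2/(4\kappa)$. At $\alpha=\frac12$ it is still at least $\kappa/9$.

### 2.2 Motivation 2: small $\alpha$ does not make FLIX easier

Our lower bounds use a version of the model of Arjevani and Shamir (2015) and Hanzely et al. (2020). In a **span protocol**, client $i$ holds a subspace $S_i\subseteq\mathbb R^d$, initially $\{0\}$.

At any time, and any finite number of times, the client may pick $u\in S_i$ and $\lambda\ge0$. It may then add to $S_i$ either $\nabla f_i(u)$ or the minimizer of $f_i+\frac\lambda2\|\cdot\|^2-\langle u,\cdot\rangle$. A round replaces every $S_i$ by $\sum_jS_j$, and outputs must lie in $\sum_jS_j$. All coefficients may depend on all the losses, so scalar exchanges are free.

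**Proposition 1.** *Let $\kappa\ge9$, let $n$ be even, and let $d\ge K+\sqrt\kappa+3$. There are quadratic losses such that, for every $\alpha$, any $x$ output by a $K$-round span protocol satisfies*

$$F(\alpha x+s\mathbf x)\ge\Big(1+\tfrac1{13}\,e^{-6(K+1)/\sqrt\kappa}\Big)\Phi(\alpha).$$

This adapts the classical lower bound to relative error. Decreasing $\alpha$ scales down the error and $\Phi(\alpha)$ together.

## 3 THEORY AND ALGORITHMS

We begin with a property that does not depend on any algorithm. For $R>0$ let

$$w(y)=Py-sr,\qquad q_R(y)=\langle r,w(y)\rangle+\frac{\|w(y)\|^2}{2R}.$$

The constraint $q_R(y)\le0$ confines $Py$ to a ball of radius $R$. These balls are nested, and all are tangent at the FLIX point $sr$. Since $q_s(y)=(\|Py\|^2-s^2)/(2s)$, the radius $R=s$ gives the variance constraint.

Given $0\le t_-\le t_+$, define

$$\pi(q)=\max_{t_-\le t\le t_+}tq,\qquad H_R(y)=F(y)+\pi(q_R(y)),\qquad G_R=\Phi(\alpha)-\min H_R .$$

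Because $H_R(T)=\Phi(\alpha)$, the number $G_R\ge0$ measures the room for beating FLIX at radius $R$.

**Proposition 2.** *For $0<\theta\le1$ we have $G_{\theta R}\ge\theta G_R$. Moreover, if $H_{2R}(y)\le\Phi(\alpha)$, then $\|y-\arg\min H_R\|^2\le16\,G_R/\mu$.*

So a tuple that matches FLIX at radius $2R$ is a warm start at radius $R$, and its error is proportional to the room available. The unknown $G_R$ then cancels from the iteration count. This is why no accuracy parameter appears.

### 3.1 The shrinking-ball method

**Algorithm 1.** The inputs are $\alpha$ and a tolerance $\eta\in(0,1]$.

1. **Calibration.** Compute $r$. Let
$$y_i^\circ(t)=\arg\min_u\{f_i(u)+t\langle r_i,u\rangle\},\qquad a(t)=\langle r,\mathbf x-y^\circ(t)\rangle .$$
Find by bisection a $t_0$ such that $\alpha'=a(t_0)$ lies in $[\alpha,\alpha+\eta\alpha(1-\alpha)]$. From here on, use $\alpha'$ in place of $\alpha$, also in $s$ and $w$. Set $y=y^\circ(t_0)$ and $\delta=\|w(y)\|$. If $\delta=0$, return $y$.

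2. **Multiplier grid.** Set $\omega=2L\sqrt\kappa\,\delta$, $t_-=\max\{0,t_0-\omega\}$ and $t_+=\min\{2\alpha L,t_0+\omega\}$. Divide $[t_-,t_+]$ into $m=\lceil(7\kappa)^5\rceil$ equal intervals.

3. **Stages.** Take the radii $R\in\{s,2s,4s,\dots\}$ with $R<4\alpha\kappa$ in decreasing order. For each, set $M=\min\{L,2\alpha L/R\}$, $N_R=\lceil12\sqrt{M/\mu}\rceil$ and $v=\bar y$. For $k=1,\dots,N_R$:
   - Set $z=\frac{k-1}{k+1}\bar y+\frac2{k+1}v$ and $c_i=z+(s-R)r_i$.
   - Let $y_i(t)=\arg\min_u\{f_i(u)+\frac t{2R}\|u-c_i\|^2\}$. Find the smallest grid point $t$ with $\|y(t)-c\|\le R$. If there is none, take $t=t_+$.
   - Set $p=\frac tR\big(z-\bar y(t)\big)$, then $y\leftarrow y(t)-p/L$ and $v\leftarrow v-\frac k{2M}p$.

4. **Rounding.** If $\|Py\|>s$, return $\bar y+sPy/\|Py\|$. If $\|Py\|<s$ and $t_->0$, return $y+\tau r$, where $\tau>0$ solves $\|Py+\tau r\|=s$. Otherwise return $y$.

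**Theorem 2.** *Algorithm 1 is a span protocol. It returns a level $\alpha'\in[\alpha,\alpha+\eta\alpha(1-\alpha)]$ and a tuple $y$ with*

$$\|Py\|\le1-\alpha',\qquad F(y)\le\tfrac12\big(\Phi(\alpha')+\Psi(\alpha')\big)\le\Phi(\alpha').$$

*With $\mathcal K=\mathcal K(\alpha,\kappa)$, the following hold.*

*i) If $d\ge\sqrt\kappa$, it can be run with $O(1+\mathcal K)$ rounds and $O(\log\frac2\eta)$ scalar exchanges.*

*ii) In any dimension, it can be run with $O(1+\mathcal K)$ rounds and $O((1+\mathcal K)\log(2\kappa)+\log\frac2\eta)$ scalar exchanges.*

*iii) For quadratic losses one can take $\alpha'=\alpha$ and drop the dependence on $\eta$.*

*iv) For $\epsilon\in(0,1]$, the choice $\eta=\epsilon/(3\sqrt\kappa)$ gives $\|Py\|\le1-\alpha$ and $F(y)\le(1+\epsilon)\Phi(\alpha)$.*

Thus, even when the level is prescribed exactly, accuracy costs only an additive number of scalar exchanges.

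### 3.2 A matching lower bound

**Theorem 3.** *Let $\kappa\ge9$, let $n$ be even, and let $d\ge K+\sqrt\kappa+3$.*

*i) There are quadratic losses on which every output $y$ of a $K$-round span protocol with $\|Py\|\le s$ satisfies*

$$F(y)\ge\frac{\alpha\kappa}{24(K+2)^2}\,\Phi(\alpha).$$

*ii) If $K<\mathcal K(\alpha,\kappa)/54-2$, there are quadratic losses on which no $K$-round span protocol dominates FLIX at level $\alpha$.*

Theorems 2 and 3 give three regimes for the cost of domination:

- If $\alpha\le1/\kappa$, it takes $O(1)$ rounds.
- If $1/\kappa\le\alpha\le\frac12$, it takes order $\sqrt{\alpha\kappa}$ rounds. By part i), allowing a constant factor more loss does not help.
- If $\alpha\ge\frac12$, it takes order $\sqrt\kappa\log\frac1{1-\alpha}$ rounds.

These results concern the average training loss and a weight $\alpha$ common to all clients, which is the setting of the FLIX variance identity. We make no claim about test error or client-specific weights.

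# APPENDIX

## A BASIC FACTS AND NOTATION

We write $\Phi$ and $\Psi$ when the level is clear. The function $F$ is $L$-smooth and $\mu$-strongly convex on tuples, with $\nabla F(y)=(\nabla f_i(y_i))_i$ and minimum $F(\mathbf x)=0$.

Any $L$-smooth, $\mu$-strongly convex $g$ with minimizer $y^*$ satisfies

$$\tfrac\mu2\|y-y^*\|^2\le g(y)-g(y^*)\le\tfrac L2\|y-y^*\|^2,\qquad\|\nabla g(y)\|^2\le2L\big(g(y)-g(y^*)\big).\tag{1}$$

Its convex conjugate is $\frac1\mu$-smooth and $\frac1L$-strongly convex.

The affine set $\{Py=sr\}$ is at distance $\alpha$ from $\mathbf x$. Hence

$$\tfrac\mu2\alpha^2\le\Phi\le\tfrac L2\alpha^2,\qquad\text{and}\qquad F(y)\le\Phi\ \Longrightarrow\ \|\nabla F(y)\|\le\alpha L.\tag{2}$$

Within that set, $T$ is characterized by $\nabla F(T)$ having mean zero.

We also use a theorem of Moreau (1965). If $g$ and $\frac12\|\cdot\|^2-g$ are both convex on a Euclidean space, then $g(u)=\min_v\{\phi(v)+\frac12\|u-v\|^2\}$ for some proper closed convex $\phi$.

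## B PROOFS FOR SECTIONS 2 AND 3

### B.1 Proof of Theorem 1

The number $\sqrt C$ is the positive root of $(1+s)X^2-2s\chi X-\alpha$. This polynomial is negative at $1$ and positive at $\chi$, so $1<C<\chi^2<\kappa$.

On the range of $P$ define $h(u)=\min_{z\in\mathbb R^d}F(\mathbf x-u+z)$, and put $a=\alpha r$. Then $\Phi=h(a)$, and $\Psi=h(u)$ for some $u$ with $\|r-u\|\le s$. For this $u$,

$$\langle a,u\rangle=\alpha\big(1-\langle r,r-u\rangle\big)\ge\|a\|^2 .$$

**Reduction to a quadratic.** Partial minimization of a jointly convex function shows that $h-\frac\mu2\|\cdot\|^2$ is convex. The function $h-\frac L2\|\cdot\|^2$ is concave, being a minimum of concave functions. So Moreau's theorem applies to $g=(h-\frac\mu2\|\cdot\|^2)/(L-\mu)$. Here $\phi\ge g\ge0$, and $g(0)=0$ forces $\phi(0)=0$.

Choose $v$ with $g(u)=\phi(v)+\frac12\|u-v\|^2$. Since $\phi\le\phi(v)$ on the segment $[0,v]$ and $C>1$,

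$$2\big(Cg(u)-g(a)\big)\ge C\|u-v\|^2-\operatorname{dist}^2(a,[0,v]).$$

We claim that the right side is at least $C\operatorname{dist}^2(u,E)-\operatorname{dist}^2(a,E)$ for some subspace $E$.

- If $\langle a,v\rangle\le0$, take $E=a^\perp$. Both distances from $a$ equal $\|a\|$, and $E$ separates $u$ from $v$.
- If $0<\langle a,v\rangle\le\|v\|^2$, take $E=\operatorname{span}(v)$. The projection of $a$ onto $E$ lies in $[0,v]$.
- If $\langle a,v\rangle>\|v\|^2$, consider the convex function $v'\mapsto C\|u-v'\|^2-\|a-v'\|^2$. Its minimizer $v^\circ=(Cu-a)/(C-1)$ satisfies $\langle a,v^\circ\rangle\ge\|a\|^2$, and hence $\langle a,v^\circ\rangle\le\|v^\circ\|^2$. So some $v'\in[v,v^\circ]$ has $\langle a,v'\rangle=\|v'\|^2$, and its value is at most the value at $v$. Take $E=\operatorname{span}(v')$. The projection of $a$ onto $E$ is $v'$.

Let $S$ act as $\mu$ on $E$ and as $L$ on $E^\perp$. We have shown that

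$$2(C\Psi-\Phi)\ge C\langle u,Su\rangle-\langle a,Sa\rangle .$$

**The quadratic inequality.** Set $\lambda=\frac\alpha s\sqrt{\mu L/C}$. The equation $(1+s)C-\alpha=2s\chi\sqrt C$ gives, for all $\sigma$,

$$(\sigma+\lambda)\Big(\frac{\alpha^2\sigma}C+\lambda s^2\Big)-\sigma\lambda=\frac{\alpha^2}C(\sigma-\mu)(\sigma-L).$$

Thus $\lambda S(S+\lambda I)^{-1}=\frac{\alpha^2}CS+\lambda s^2I$. It follows that

$$\langle u,Su\rangle+\lambda s^2\ge\langle u,Su\rangle+\lambda\|r-u\|^2\ge\langle r,\lambda S(S+\lambda I)^{-1}r\rangle=\frac{\langle a,Sa\rangle}C+\lambda s^2,\tag{3}$$

where the second inequality minimizes over $u$. Hence $\Phi\le C\Psi$.

**Sharpness.** Take $S=\operatorname{diag}(\mu,L)$. Since $1<C<\kappa$, we have $\frac\mu{\mu+\lambda}\le s\le\frac L{L+\lambda}$. So some unit vector $b\in\mathbb R^2$ has $\|S(S+\lambda I)^{-1}b\|=s$.

Give two clients the Hessian $S$ and the minimizers $\pm b$. Then $T=(sb,-sb)$ and $\Phi=\frac{\alpha^2}2\langle b,Sb\rangle$. With $b$ in place of $r$ and $u=\lambda(S+\lambda I)^{-1}b$, both inequalities in (3) are equalities. So the tuple $(b-u,u-b)$ has variance $s^2$ and excess loss $\Phi/C$. ∎

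### B.2 Proof of Proposition 2

The function $\pi$ is convex, nondecreasing and positively homogeneous. So $H_R$ is $\mu$-strongly convex and $H_{2R}\le H_R$.

Let $y^*=\arg\min H_R$ and $y'=T+\theta(y^*-T)$. Then $w(y')=\theta w(y^*)$, so $q_{\theta R}(y')=\theta q_R(y^*)$. Convexity of $F$ gives

$$H_{\theta R}(y')\le(1-\theta)\Phi+\theta H_R(y^*)=\Phi-\theta G_R,$$

which proves the first claim.

For the second, both $y$ and $y^*$ lie in $\{H_{2R}\le\Phi\}$. By strong convexity this set lies in a ball of radius $\sqrt{2G_{2R}/\mu}$. Hence $\|y-y^*\|^2\le8G_{2R}/\mu\le16G_R/\mu$. ∎

### B.3 Proof of Theorem 2

We have $y^\circ(t)=\nabla F^*(-tr)$. So $a(0)=0$, and all difference quotients of $a$ lie in $[1/L,1/\mu]$.

Until we count communication, $\alpha$ denotes the calibrated level $a(t_0)$. Thus $\alpha\mu\le t_0\le\alpha L$, and $y^\circ=y^\circ(t_0)$ satisfies $\langle r,w(y^\circ)\rangle=0$.

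Let $\ell(y)=F(y)+t_0\langle r,w(y)\rangle$. This function is minimized at $y^\circ$, with value $F(y^\circ)$. It equals $F$ on $\{w=0\}$, which is at distance $\delta$ from $y^\circ$. By (1), the number $\Delta=\Phi-F(y^\circ)$ satisfies

$$\tfrac\mu2\delta^2\le\Delta\le\tfrac L2\delta^2.\tag{4}$$

On $\{\|Py\|\le s\}$ we have $\ell\le F$. So if $\delta=0$, then $F(y^\circ)=\Phi=\Psi$ and the output is correct. Assume from now on that $\delta>0$. Since $t_0\in[t_-,t_+]$, we have $H_R\ge\ell$, and hence $G_R\le\Delta$, for all $R$.

**Lemma 1 (start).** *If $R\ge4\alpha\kappa$, then $H_R(y^\circ)\le\Phi-G_R/2$. If $R\le4\alpha\kappa$, then $G_R\ge R\mu\delta^2/(16\alpha\kappa)$.*

*Proof.* For $R\ge4\alpha\kappa$,

$$H_R(y^\circ)=F(y^\circ)+\frac{t_+\delta^2}{2R}\le F(y^\circ)+\frac{\mu\delta^2}4\le\Phi-\frac\Delta2 .$$

This proves the first claim and shows that $G_{4\alpha\kappa}\ge\mu\delta^2/4$. Proposition 2 gives the second. ∎

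**Lemma 2 (one step).** *Let $\zeta=R(t_+-t_-)^2/(m\alpha\mu)$. If an iteration at radius $R$ produces $y^+=y(t)-p/L$, then for all tuples $y$,*

$$H_R(y)\ge H_R(y^+)+\langle p,\bar y-z\rangle+\frac{\|p\|^2}{2M}-\zeta .$$

*Proof.* Put

$$Q(y)=\frac{\|y-c\|^2-R^2}{2R}=q_R(y)+\frac{\|\bar y-z\|^2}{2R},$$

so that $y(t)$ minimizes $F+tQ$. Let $D(t)=\|y(t)-c\|$. We have $\nabla F(y(t))=-\frac tR(y(t)-c)$. For $t<t'$, monotonicity of $\nabla F$ and Cauchy–Schwarz therefore give

$$\big(D(t)-D(t')\big)\big(t'D(t')-tD(t)\big)\ge0 .$$

So $D(t)$ is nonincreasing and $tD(t)$ is nondecreasing.

Let $t$ be the chosen grid point and $u=y(t)$. We first show that

$$\pi(Q(u))-tQ(u)\le\zeta.\tag{5}$$

The left side is zero if $t=t_-$ and $Q(u)\le0$, or if $t=t_+$ and $Q(u)>0$. Otherwise $D(t)\le R<D(t-\gamma)$, where $\gamma=(t_+-t_-)/m$. Then $D(t)\ge R(1-\gamma/t)$, so $0\ge Q(u)\ge D(t)-R\ge-R\gamma/t$. The left side of (5) is then at most

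$$R\gamma\,\frac{t-t_-}t\le R\gamma\,\frac{t_+-t_-}{t_+}\le\zeta,$$

because $t_+\ge t_0\ge\alpha\mu$.

Next, the convex function $F+tq_R$ has gradient $p$ at $u$. Using (5) and $Q\ge q_R$,

$$\begin{aligned}H_R(y)&\ge F(u)+tq_R(u)+\langle p,\bar y-\bar u\rangle\\&=F(u)+tQ(u)+\langle p,\bar y-z\rangle+\tfrac t{2R}\|z-\bar u\|^2\\&\ge H_R(u)-\zeta+\langle p,\bar y-z\rangle+\tfrac R{4\alpha L}\|p\|^2 ,\end{aligned}$$

where the last line also uses $t\le2\alpha L$.

Finally, $p$ is the mean of $\nabla F(u)$, and a common shift does not change $q_R$. Smoothness gives $H_R(u)\ge H_R(y^+)+\frac1{2L}\|p\|^2$. The claim follows since $\frac R{4\alpha L}+\frac1{2L}\ge\frac1{2M}$. ∎

**Lemma 3 (one stage).** *If the stage at radius $R$ starts from $y^0$ with $H_{2R}(y^0)\le\Phi$, then it ends at a tuple with $H_R\le\Phi-G_R/2$.*

*Proof.* Let $y^*=\arg\min H_R$ and $N=N_R$, and index the iterates by $k$. Put $\gamma_k=\frac k{2M}$ and $B_k=\frac{k(k+1)}{4M}$. Then

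$$B_k=B_{k-1}+\gamma_k,\qquad\gamma_k^2\le B_k/M,\qquad B_kz^k=B_{k-1}\bar y^{k-1}+\gamma_kv^{k-1}.$$

Apply Lemma 2 at $y^{k-1}$ with weight $B_{k-1}$ and at $y^*$ with weight $\gamma_k$. Adding gives

$$B_{k-1}H_R(y^{k-1})+\gamma_kH_R(y^*)\ge B_kH_R(y^k)+\gamma_k\langle p^k,\bar y^*-v^{k-1}\rangle+\tfrac{\gamma_k^2}2\|p^k\|^2-B_k\zeta .$$

The two terms containing $p^k$ sum to $\frac12\|v^k-\bar y^*\|^2-\frac12\|v^{k-1}-\bar y^*\|^2$. Telescoping and using Proposition 2,

$$H_R(y^N)-H_R(y^*)\le\frac{2M}{N^2}\cdot\frac{16G_R}\mu+N\zeta\le\frac{G_R}4+N\zeta .$$

We have $(t_+-t_-)^2\le4\omega^2=16\kappa^3\mu^2\delta^2$, so Lemma 1 gives $\zeta\le256\kappa^4G_R/m$. Since $N\le13\sqrt\kappa$ and $m\ge16807\kappa^5$, we get $N\zeta\le G_R/4$. As $H_R(y^*)=\Phi-G_R$, the claim follows. ∎

**Lemma 4 (rounding).** *If $H_s(y)\le\Phi$, then step 4 returns $y'$ with $\|Py'\|\le s$ and $F(y')\le H_s(y)$.*

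*Proof.* The variance bound holds by construction. Write $w=w(y)$, $q=q_s(y)$ and $\xi=\nabla\ell(y)=\nabla F(y)+t_0r$.

By (4), $\ell(y)-\min\ell\le\frac L2\delta^2$. So (1) gives $\|\xi\|\le L\delta$ and $\|w\|\le\delta+\|y-y^\circ\|\le2\sqrt\kappa\,\delta$. Therefore

$$\|\xi\|+\tfrac L2\|w\|\le\omega.\tag{6}$$

*Case $q>0$.* The step has length $\tau=\|Py\|-s\le\min\{q,\|w\|\}$, and

$$F(y')\le F(y)+\tau\big(\|\nabla F(y)\|+\tfrac L2\tau\big).$$

By (6) the bracket is at most $t_0+\omega$. If $t_+=2\alpha L$, then $F(y)+t_+q\le\Phi$ and (2) give $\|\nabla F(y)\|\le\alpha L$ and $\tau\le\alpha/4$. In either case the bracket is at most $t_+$, so $F(y')\le F(y)+t_+q=H_s(y)$.

*Case $q<0$ and $t_-=t_0-\omega>0$.* Here $y'=y+\tau r$, and

$$0=q_s(y')=q+\tau+\frac{\tau\,(2\langle r,w\rangle+\tau)}{2s}.$$

Also $\langle r,w\rangle+\tau=\langle r,w(y')\rangle\le q_s(y')=0$. So $\tau\le\|w\|$, and the fraction above is negative, which gives $\tau\ge-q$. By smoothness and (6),

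$$F(y')\le F(y)-\tau(t_0-\omega)\le F(y)+t_-q=H_s(y).$$

In the remaining cases $y'=y$ and $\pi(q)=0$. ∎

**Correctness.** By Lemmas 1 and 3 and induction, the tuple entering step 4 has $H_s\le\Phi-G_s/2$. This includes the case with no stages. Since $H_s\le F$ on $\{q_s\le0\}$, we have $G_s\ge\Phi-\Psi$. Lemma 4 now gives the stated guarantee.

**Communication.** Each iteration needs one round to average $y(t)$. Every stage has $M/\mu>\frac12$, so $N_R\le14\sqrt{M/\mu}$. The total number of iterations is therefore at most

$$14\sqrt\kappa\sum_{j\ge0}\min\Big\{1,\sqrt{2\alpha/(2^js)}\Big\}.$$

The sum is $O(\sqrt\alpha)$ for $\alpha\le\frac13$ and $O(\ln\frac1s)$ otherwise.

We now distinguish again between the requested level $\alpha$ and the calibrated level $\alpha'$. Since $\alpha'\le2\alpha$ and $1-\alpha'\ge(1-\alpha)^2$, we have $\mathcal K(\alpha',\kappa)\le2\mathcal K$. So there are $O(\mathcal K)$ iterations.

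Testing a grid point takes one scalar from each client, and the test is monotone in $t$. Bisection thus needs $O(\log(2\kappa))$ scalar exchanges per iteration. If $d\ge\sqrt\kappa$, testing $d$ points at a time finishes the search in $O(1)$ rounds.

Calibration searches $[0,\alpha L]$ to resolution $\mu\eta\alpha(1-\alpha)$. This takes $O(\log(2\kappa)+\log\frac1{1-\alpha}+\log\frac1\eta)$ scalar exchanges. The middle term is $O(\mathcal K)$. If $d\ge\sqrt\kappa$, the first can again be replaced by $O(1)$ rounds. The remaining operations take $O(1)$ rounds. This proves i) and ii).

For quadratic losses $a(t)$ is linear, so one evaluation determines the $t_0$ with $a(t_0)=\alpha$. This proves iii).

For iv), the tuple $T-(\alpha'-\alpha)r$ is feasible for FLIX at level $\alpha'$. By smoothness, (1) and (2),

$$\Phi(\alpha')\le\Big(\sqrt{\Phi(\alpha)}+\eta\alpha\sqrt{L/2}\Big)^2\le(1+\eta\sqrt\kappa)^2\,\Phi(\alpha)\le(1+\epsilon)\Phi(\alpha).\qquad∎$$

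### B.4 Proofs of Proposition 1 and Theorem 3

It suffices to treat $n=2$, since each client can be copied $n/2$ times.

**The chain.** Fix $N\ge2$, $\theta>0$ and $\nu\in[\mu,L]$. With orthonormal vectors $e_0,\dots,e_N$, define

$$b_1=\theta e_0-e_1,\qquad b_j=e_{j-1}-e_j\quad(2\le j\le N),\qquad b_{N+1}=e_N .$$

Client 1 owns the $b_j$ with $j$ odd, and client 2 owns those with $j$ even. The vectors of each client are mutually orthogonal.

Let $A_i$ have eigenvalue $\mu$ on each owned $b_j$ with $j\le N$, eigenvalue $\nu$ on $b_{N+1}$ if owned, and eigenvalue $L$ on the orthogonal complement of the owned vectors. Set

$$f_i(u)=\tfrac12\langle u-x_i,A_i(u-x_i)\rangle,\qquad x_1=e_0,\quad x_2=-e_0 .$$

Write $y_1=x_1-u_1$, $y_2=x_2+u_2$ and $\hat u=(u_1+u_2)/2$. Then

$$\|Py\|=\|e_0-\hat u\|,\qquad F(y)=\tfrac14\sum_{i=1}^2\langle u_i,A_iu_i\rangle,$$

and $Py=sr$ means $\hat u=\alpha e_0$.

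Let $E_j=\operatorname{span}(e_0,\dots,e_j)$. For $j<N$, the space $E_j$ is invariant under $A_i$ unless client $i$ owns $b_{j+1}$, in which case $E_{j+1}$ is invariant. An invariant subspace containing $x_i$ is closed under all local operations of client $i$. By induction, every output of a $K$-round span protocol lies in $E_{K+1}$ whenever $K<N$.

**Proof of Theorem 3 i).** Take $N=K+2$, $\theta^2=\alpha/N$ and $\nu=\mu$. Since $\sum_jb_j=\theta e_0$, the choice $u_i=\frac{2\alpha}\theta\sum_{j\text{ owned by }i}b_j$ is feasible for FLIX. Hence

$$\Phi\le\frac{\mu\alpha^2}{\theta^2}(2N+\theta^2)\le3\mu\alpha N^2 .$$

Now let $y$ be an output with $\|Py\|\le s$, so that $u_1,u_2\in E_{N-1}$. Put $v=e_0+\theta(e_1+\dots+e_{N-1})$. The vector $v+\theta e_N$ is orthogonal to all vectors of the owner of $b_N$, and $v$ is orthogonal to all vectors of the other client. Both have squared norm at most $1+\alpha$. Therefore

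$$\langle u_i,A_iu_i\rangle\ge\frac{L\langle v,u_i\rangle^2}{1+\alpha}\qquad(i=1,2).$$

Moreover,

$$\langle v,\hat u\rangle\ge1-s\|v\|\ge1-(1-\alpha)\Big(1+\frac\alpha2\Big)=\frac{\alpha(1+\alpha)}2 .$$

Combining these bounds,

$$F(y)\ge\frac{L\langle v,\hat u\rangle^2}{2(1+\alpha)}\ge\frac{L\alpha^2}8\ge\frac{\alpha\kappa}{24N^2}\,\Phi.\qquad∎$$

**Lemma 5.** *Take $N=K+1+\lceil\sqrt\kappa\rceil$, $\theta=\kappa^{-1/4}$ and $\nu=\sqrt{\mu L}$, where $\kappa\ge9$. For every $\alpha$ and all $y_1,y_2\in E_{K+1}$,*

$$F(y)\ge\Phi+\langle\nabla F(T),Py-sr\rangle+\frac{\alpha^2L}{26}\,e^{-6(K+1)/\sqrt\kappa}.$$

*Proof.* We compute $T$. Let

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad c=\frac{\alpha L}\theta\cdot\frac{\kappa-1}{3\kappa+1}.$$

Define $g\in E_N$ by $g_0=\alpha L-\theta c$ and $g_j=c(1-\rho)\rho^{j-1}$ for $1\le j\le N$. The definition of $A_i$ gives

$$LA_i^{-1}g=g+2\sum_{j\text{ owned by }i}\phi_jb_j,$$

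where $\phi_j=\frac{\kappa-1}2\langle b_j,g\rangle/\|b_j\|^2$ for $j\le N$, and $\phi_{N+1}=\frac{\sqrt\kappa-1}2g_N$. The identities

$$\langle b_1,g\rangle=\frac{2c(1+\theta^2)}{\kappa-1},\qquad\frac{\kappa-1}4(1-\rho)^2=\rho,\qquad\frac{\sqrt\kappa-1}2(1-\rho)=\rho$$

show that $\phi_j=c\rho^{j-1}$ for $1\le j\le N+1$. Consequently $g+\sum_j\phi_jb_j=\alpha Le_0$.

So $u_i=A_i^{-1}g$ satisfies $\hat u=\alpha e_0$, and the two local gradients are $-g$ and $g$. The corresponding tuple is therefore $T$. For $1\le j\le N$, coordinate $j$ of each $T_i$ has absolute value $c(1+\rho)\rho^{j-1}/L$.

Sum the squares over $K+2\le j\le N$. Using $\frac{1+\rho}{1-\rho}=\sqrt\kappa$ and $\frac2{\sqrt\kappa}\le\ln\frac1\rho\le\frac3{\sqrt\kappa}$, we obtain

$$\|y-T\|^2\ge\alpha^2\kappa\Big(\frac{\kappa-1}{3\kappa+1}\Big)^2(1-e^{-4})\,\rho^{2K+2}\ge\frac{\alpha^2\kappa}{13}\,e^{-6(K+1)/\sqrt\kappa}.$$

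The claim follows from strong convexity, since $\nabla F(T)$ has mean zero. ∎

**Proof of Proposition 1.** Use the instance of Lemma 5, which does not depend on $\alpha$. The tuple $y=\alpha x+s\mathbf x$ has entries in $E_{K+1}$ and satisfies $Py=sr$. Apply Lemma 5 together with $\alpha^2L\ge2\Phi$. ∎

**Proof of Theorem 3 ii).** Suppose that $K$ rounds suffice for domination on both instances above. Part i) gives

$$K+2\ge\sqrt{\alpha\kappa/24}.\tag{7}$$

If $\|Py\|\le s$, then (2) shows that the inner product in Lemma 5 is at least $-2s\alpha L$. So $F(y)\le\Phi$ forces

$$K+1\ge\frac{\sqrt\kappa}6\ln\frac\alpha{52s}.\tag{8}$$

If $s\ge10^{-4}$, then $\ln\frac1s\le10\alpha$. Hence $\mathcal K\le11\sqrt{\alpha\kappa}$, and (7) gives $K+2\ge\mathcal K/54$.

If $s<10^{-4}$, then $\ln\frac\alpha{52s}\ge\frac12\ln\frac1s$ and $\mathcal K\le2\sqrt\kappa\ln\frac1s$. So (8) gives $K+1\ge\mathcal K/24$.

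In both cases $K\ge\mathcal K/54-2$. ∎
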